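# A Short Proof of Superlinear Convergence for a Trust Region Method with Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Wu and Zhang proved that their regularized trust region method converges superlinearly to solutions that may be singular and nonisolated. We derive their theorem from a single estimate for the difference between the objective function and its quadratic model. The hypotheses are theirs, except that convexity is not needed: the iterates converge, the Hessian is Lipschitz continuous, the gradient provides a local error bound, the Hessian approximations are positive semidefinite and sufficiently accurate, and the regularization parameter has the order of the $\rho$th power of the distance to the solution set, $0<\rho\le 1$. Then the regularized Newton step is eventually feasible and accepted, and the iterates converge with Q-order at least $1+\rho$. The proof is elementary and self-contained.

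**Keywords** Trust region method · Regularized Newton step · Local error bound · Singular solution · Superlinear convergence

## 1 Introduction

This paper concerns the unconstrained problem

$$\min_{x\in R^n} f(x). \tag{1}$$

We write $g=\nabla f$ and $G=\nabla^2 f$, and we suppose that the set $X$ of local minimizers of $f$ is not empty. The function $f$ is called $LC^2$ if it is twice differentiable and, for some constant $L$,

$$\|G(x)-G(y)\|\le L\|x-y\|,\qquad x,y\in R^n. \tag{2}$$

Norms are Euclidean for vectors and spectral for matrices.

The classical local theory of trust region methods [1] requires a nonsingular Hessian at the solution, and so excludes nonisolated minimizers. Yamashita and Fukushima [9] showed that, for the Levenberg–Marquardt method, an error bound can take the place of nonsingularity. Fan and Yuan [2] and Fischer [3] developed this idea, and Li et al. [5] applied it to regularized Newton methods for convex minimization. For problem (1) the condition reads as follows.

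**Definition 1.1** We say that $\|g(x)\|$ provides a local error bound near $x^*$ if there are a neighborhood $\Omega$ of $x^*$ and a constant $\bar c>0$ with

$$\|g(x)\|\ge \bar c\,\operatorname{dist}(x,X),\qquad x\in\Omega. \tag{3}$$

Under this condition Zhang, Wu and Zhang [11, Theorem 3.1] established superlinear convergence of a trust region method whose radius tends to zero. Like [5], they split the space according to the eigenvalues of the Hessian and use matrix perturbation theory. They then bound the components of the gradient and of the step from above and below.

Later work avoids the splitting. Yue et al. [10, Lemma 4], Mordukhovich et al. [6, Lemma 4.1] and Lee and Wright [4, Lemma 2.1] bound the step by comparing the optimality condition of the subproblem with that of a nearby solution. This is the simplest approach we know, and [4] is the closest work to ours. There, one estimate bounds the step, and a second bounds the new residual [4, Lemma 2.2]. Acceptance of the step needs a third argument, which is given for a line search and uses convexity and a growth condition [4, Sect. 3]. Ratio tests for related methods are studied in [7, 8].

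The papers [4, 6, 10] allow nonsmooth terms and inexact steps, which accounts for part of their length, and they do not treat the algorithm of [11]. But even for smooth problems and exact steps, their approach handles the step, the residual and the acceptance test separately.

Our purpose is to show that one estimate is enough for the theorem of [11]. Let $h$ be the change in $f$ minus the regularized quadratic model at the current iterate. Let $A$ be the Hessian of the model, $\tilde d$ its minimizer, and $s$ a step that leads to a nearby solution. Then:

- $\nabla h(s)=A(\tilde d-s)$, which controls the length of the step;
- $h(\tilde d)$ is the actual reduction minus the predicted one, which controls acceptance;
- $\nabla h(\tilde d)$ is the new gradient, which controls the rate.

So it suffices to bound the Hessian of $h$, and this takes one line. The local argument needs no eigenspaces, Cauchy decrease, growth condition, convexity or lower bound on the step. The case $\rho=1$ needs no special treatment, and the two rate assertions of [11] follow from the same inequality.

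The comparison with a nearby solution is taken from [4, 6, 10] and goes back to [9]. Summing the remaining steps to locate the limit is also a known device [2, 3, 11]. Our contribution is the reduction of the whole local proof to the one bound on $h$.

Section 2 recalls the algorithm and proves its global convergence. Section 3 contains the main theorem and its proof. Section 4 gives two examples concerning statements in [11], and Sect. 5 concludes.

## 2 The Algorithm and Its Global Convergence

At an iterate $x_k$, put $g_k=g(x_k)$ and $G_k=G(x_k)$. Given a symmetric matrix $B_k$ and a number $\mu_k\ge0$, put $A_k=B_k+\mu_kI$. For $p=0,1,2,\dots$, let $d_k^p$ be a global solution of

$$\min\ \Phi_k(d)=g_k^Td+\tfrac12 d^TA_kd\qquad\text{s.t.}\qquad \|d\|\le\delta_k^p:=c^p\|g_k\|^\gamma. \tag{4}$$

The actual reduction, the predicted reduction and their ratio are

$$\mathrm{Ared}_k^p=f(x_k+d_k^p)-f(x_k),\qquad \mathrm{Pred}_k^p=\Phi_k(d_k^p),\qquad r_k^p=\frac{\mathrm{Ared}_k^p}{\mathrm{Pred}_k^p}.$$

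The method of [11], with stopping tolerance zero, is the following.

**Algorithm 2.1**

*Step 0.* Fix $x_0\in R^n$ and $\eta,c,\gamma\in(0,1)$. Put $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise select $B_k$ and $\mu_k$.

*Step 2.* Find the least integer $p\ge0$ with $r_k^p\ge\eta$, and put $x_{k+1}=x_k+d_k^p$.

*Step 3.* Increase $k$ by one and return to Step 1.

The rest of this section is a standard trust region argument (cf. [1] and [11, Theorem 2.1]). We include it so that stationarity of the limit need not be assumed in Sect. 3.

**Assumption 2.1** The function $f$ is continuously differentiable, and the sequences $\{x_k\}$ and $\{A_k\}$ are bounded.

**Lemma 2.1** *Let $f$ be continuously differentiable, let $S$ be a bounded set, and let $M\ge0$ and $\epsilon>0$. There is $\bar\delta>0$ such that, whenever $x_k\in S$, $\|A_k\|\le M$ and $\|g_k\|\ge\epsilon$,*

(i) *$\mathrm{Pred}_k^p\le-\frac12\epsilon\min\{\delta_k^p,\bar\delta\}$ for every $p$;*

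(ii) *$r_k^p\ge\eta$ if $\delta_k^p\le\bar\delta$.*

*Proof* Since $g$ is uniformly continuous on bounded sets, we can choose $\bar\delta>0$ with

$$\|g(x+s)-g(x)\|+\tfrac12M\bar\delta\le\tfrac12(1-\eta)\epsilon\qquad(x\in S,\ \|s\|\le\bar\delta).$$

Put $\delta=\min\{\delta_k^p,\bar\delta\}$. The vector $-\delta g_k/\|g_k\|$ is feasible in (4), so $\mathrm{Pred}_k^p\le-\epsilon\delta+\frac12M\delta^2\le-\frac12\epsilon\delta$. If $\delta_k^p\le\bar\delta$, then $\|d_k^p\|\le\delta$, and the mean value theorem gives

$$|\mathrm{Ared}_k^p-\mathrm{Pred}_k^p|\le\tfrac12(1-\eta)\epsilon\delta\le(1-\eta)|\mathrm{Pred}_k^p|. \qquad\square$$

Taking $S=\{x_k\}$, $M=\|A_k\|$ and $\epsilon=\|g_k\|$ shows that Step 2 is well defined and decreases $f$.

**Theorem 2.1** *Under Assumption 2.1, Algorithm 2.1 either stops at a stationary point or produces a sequence with $g_k\to0$.*

*Proof* Fix $\epsilon>0$, and apply Lemma 2.1 with $S$ the set of all iterates and $M=\sup_k\|A_k\|$. Suppose that $\|g_k\|\ge\epsilon$. The accepted radius is either $\delta_k^0\ge\epsilon^\gamma$, or $c$ times a rejected radius and hence larger than $c\bar\delta$. Therefore

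$$f(x_k)-f(x_{k+1})\ge\tfrac12\eta\epsilon\min\{\epsilon^\gamma,c\bar\delta\}.$$

As $\{f(x_k)\}$ is decreasing and bounded, this happens for only finitely many $k$. $\square$

## 3 Local Superlinear Convergence

From now on the algorithm does not stop, so $g_k\ne0$ and $t_k:=\operatorname{dist}(x_k,X)>0$ for all $k$. The symbols $O$ and $\Theta$ refer to $k\to\infty$, with constants independent of $k$. The hypotheses below are those of [11, Assumption 3.1], with convexity omitted.

**Assumption 3.1**

(i) $x_k\to x^*$;

(ii) $f$ is $LC^2$;

(iii) $B_k$ is positive semidefinite for large $k$, and $\|B_k-G_k\|=O(\|d_k^0\|^{1/\gamma})$;

(iv) $\|g(x)\|$ provides a local error bound near $x^*$;

(v) $\mu_k=\Theta(t_k^\rho)$ for some $0<\rho\le1$.

We first record the sizes of these quantities. The constraint in (4) turns (iii) into $\|B_k-G_k\|=O(\|g_k\|)$. With (i) and (v), this shows that $\{A_k\}$ is bounded. Theorem 2.1 then gives $g(x^*)=0$, so $\operatorname{dist}(x^*,X)=0$ by (3), and

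$$t_k\le\|x_k-x^*\|\to0. \tag{5}$$

Since $g$ vanishes on $X$ and is Lipschitz continuous on bounded sets, $\|g_k\|=O(t_k)$. Together with (3), (v) and $\rho\le1$, this yields

$$\|g_k\|=\Theta(t_k),\qquad \|B_k-G_k\|+\|g_k\|=O(\mu_k),\qquad \mu_k\to0. \tag{6}$$

Now define the model error

$$h_k(s)=f(x_k+s)-f(x_k)-\Phi_k(s).$$

**Lemma 3.1** *Let Assumption 3.1 hold, and let $\{s_k\}$ be any sequence of vectors with $\|s_k\|=O(\|g_k\|)$. Then*

$$\|\nabla h_k(s_k)\|=O(\mu_k\|g_k\|),\qquad |h_k(s_k)|=O(\mu_k\|g_k\|^2).$$

*Proof* We have $h_k(0)=0$ and $\nabla h_k(0)=0$. For $s$ on the segment from $0$ to $s_k$, (2) and (6) give

$$\|\nabla^2h_k(s)\|=\|G(x_k+s)-A_k\|\le L\|s_k\|+\|G_k-B_k\|+\mu_k=O(\mu_k).$$

Integrating along the segment once gives the first bound, and integrating twice gives the second. $\square$

**Theorem 3.1** *Let Assumption 3.1 hold. For all large $k$, the step $\tilde d_k=-A_k^{-1}g_k$ is well defined and*

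$$x_{k+1}=x_k+d_k^0=x_k+\tilde d_k. \tag{7}$$

*Moreover,*

$$\|x_{k+1}-x^*\|=O\big(\operatorname{dist}(x_k,X)^{1+\rho}\big). \tag{8}$$

*In particular,*

$$\operatorname{dist}(x_{k+1},X)=O\big(\operatorname{dist}(x_k,X)^{1+\rho}\big),\qquad \limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^{1+\rho}}<\infty. \tag{9}$$

*Proof* Let $k$ be large. Since $A_k\succeq\mu_kI\succ0$, we have $\|A_k^{-1}\|\le1/\mu_k$, and $\tilde d_k$ is the unique unconstrained minimizer of $\Phi_k$. Also,

$$\nabla h_k(s)=g(x_k+s)-A_k(s-\tilde d_k). \tag{10}$$

*The step is feasible.* By (6), there is $s_k$ with $x_k+s_k\in X$ and $\|s_k\|\le2t_k=O(\|g_k\|)$. At $s=s_k$ the first term on the right of (10) vanishes, so Lemma 3.1 gives

$$\|\tilde d_k\|=\|s_k+A_k^{-1}\nabla h_k(s_k)\|=O(\|g_k\|). \tag{11}$$

As $\gamma<1$ and $g_k\to0$, eventually $\|\tilde d_k\|\le\|g_k\|^\gamma$, and hence $d_k^0=\tilde d_k$.

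*The step is accepted.* By (11), Lemma 3.1 applies to $\tilde d_k$. Since $|\Phi_k(\tilde d_k)|=\frac12g_k^TA_k^{-1}g_k\ge\|g_k\|^2/(2\|A_k\|)$ and $\{A_k\}$ is bounded,

$$|r_k^0-1|=\frac{|h_k(\tilde d_k)|}{|\Phi_k(\tilde d_k)|}=O(\mu_k)\to0.$$

As $\eta<1$, this proves (7).

*The rate.* At $s=\tilde d_k$ the second term on the right of (10) vanishes, so

$$\|g_{k+1}\|=\|\nabla h_k(\tilde d_k)\|=O(\mu_k\|g_k\|).$$

Thus $\|g_k\|$ is eventually at least halved at every step. By (11), (6) and (v),

$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|\tilde d_j\|=O(\|g_{k+1}\|)=O(\mu_k\|g_k\|)=O(t_k^{1+\rho}).$$

This is (8), and both parts of (9) follow from (8) and (5). $\square$

*Remark* (i) For $\rho=1$ the convergence is Q-quadratic.

(ii) The proof is unchanged if the accuracy condition in Assumption 3.1(iii) is weakened to $\|B_k-G_k\|=O(\mu_k)$. It also works if $G$ is only Hölder continuous with exponent $\rho$, because $\|s_k\|^\rho=O(\mu_k)$ in Lemma 3.1. Such relaxations appear in [4] for the local iteration studied there.

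(iii) The algorithm in [11] permits a new $\gamma$ at each iteration, although the analysis there treats $\gamma$ as a constant. Our proofs cover any choice $\gamma_k\in(0,\bar\gamma]$ with $\bar\gamma<1$. In Theorem 2.1, replace $\epsilon^\gamma$ by $\min\{\epsilon,1\}$. After (11), use $\|g_k\|^{\gamma_k}\ge\|g_k\|^{\bar\gamma}$ for large $k$. Some restriction on $\gamma_k$ is necessary: for $f(x)=x^2/8$, $B_k=1/4$ and $\mu_k<1/4$, the step $\tilde d_k$ is infeasible whenever $\gamma_k$ is so close to $1$ that $|g_k|^{\gamma_k}\le2|g_k|$.

## 4 Two Examples

The statement of [11, Theorem 3.1] has "lim" where (9) has "lim sup". The proof in [11] establishes the upper limit, and our first example shows that this is the correct reading.

**Example 4.1** Let $f(x)=x^2/2$, $0<x_0\le1$, $B_k=1$ and $\mu_k=a_k|x_k|^\rho$, where $a_k$ alternates between $1$ and $2$. The step $\tilde d_k=-x_k/(1+\mu_k)$ is feasible. It is accepted because $h_k(\tilde d_k)=-\frac12\mu_k\tilde d_k^{\,2}<0$, so that $r_k^0>1$. Hence $x_{k+1}=\mu_kx_k/(1+\mu_k)\to0$, and Assumption 3.1 holds. But the quotient $x_{k+1}/x_k^{1+\rho}=a_k/(1+\mu_k)$ has no limit.

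A remark following [11, Theorem 3.1] asserts, without proof, that convergence remains superlinear if the accuracy condition is weakened to $\|B_k-G_k\|\to0$. Lee and Wright [4, Sect. 5] showed that such a condition does not suffice for regularized Newton-like iterations at degenerate solutions. The next example shows that the trust region and the ratio test do not remove this obstacle, so the remark is false in general.

**Example 4.2** Let $0<\rho\le1$ and $0<\gamma\le1-\rho/2$, and choose $a>0$ with $a^2\le1-\eta$. Take $f(u,v)=u^2/2$, so that $X=\{u=0\}$ and $\|g(x)\|=\operatorname{dist}(x,X)$. At $x_k=(u_k,v_k)$, put

$$\mu_k=|u_k|^\rho,\qquad B_k=w_kw_k^T,\qquad w_k=(1,\ a\sqrt{\mu_k})^T.$$

With $\beta_k=(1+a^2)/(1+(1+a^2)\mu_k)$, direct calculation gives

$$\tilde d_k=\beta_ku_k\left(-1,\ \frac{a}{(1+a^2)\sqrt{\mu_k}}\right)^T,\qquad \frac{f(x_k+\tilde d_k)-f(x_k)}{\Phi_k(\tilde d_k)}=2-\beta_k\ge\eta.$$

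As $u_k\to0$, we have $\beta_k\to1+a^2$ from below and $\|\tilde d_k\|=(a+o(1))|u_k|^{1-\rho/2}$. Since $a<1$, the step is feasible and accepted whenever $|u_k|$ is small. In that case $u_{k+1}=(1-\beta_k)u_k$ with $0<|1-\beta_k|\le a^2$.

Start from a small $u_0\ne0$. By induction $u_k\to0$ geometrically, the steps are summable, and $x_k$ converges to some $x^*\in X$. The matrices $B_k$ are positive semidefinite, $\|B_k-G_k\|\to0$, and parts (i), (ii), (iv) and (v) of Assumption 3.1 hold. However, $\|x_k-x^*\|\ge|u_k|$ and $|u_k|^{1/k}\to a^2>0$, so the convergence is not superlinear.

## 5 Conclusion and Discussion

Under Assumption 3.1, the superlinear convergence theorem of [11] follows from one fact: on a ball of radius $O(\|g_k\|)$, the Hessian of the model error is $O(\mu_k)$. At a nearby solution, this error is offset exactly by the bound $\|A_k^{-1}\|\le1/\mu_k$, so the step has length $O(\|g_k\|)$. At the end of that step, the same error governs both the ratio test and the new gradient. Example 4.2 shows that some condition tying the accuracy of $B_k$ to $\mu_k$ is needed. We have considered only exact solutions of the subproblem and the Lipschitz error bound (3); inexact steps and Hölderian error bounds for related methods are treated in [4, 6, 8].
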